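# The maximum bias of the k-step weighted likelihood estimator in normal regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often the reweighting step of Agostinelli and Markatou (1998) can safely be repeated. The model has normal errors, $p$ normal carriers and no intercept. The start is a high breakdown estimate such as least trimmed squares, and a small fraction $\varepsilon$ of the distribution is contaminated. The squared maximum asymptotic bias after $k$ steps has exact order $\varepsilon\log(k/\varepsilon)$ if $p=1$ and $\log k\le c/\varepsilon$. It has exact order $\varepsilon\{k+\log(1/\varepsilon)\}$ if $p\ge3$ and $k\le c/\varepsilon$, or if $p=2$ and $k\le c/\{\varepsilon\log(1/\varepsilon)\}$. For $p\ge3$ it grows at least exponentially in $k$. If no weight is allowed to increase, it remains $O(\varepsilon\log(1/\varepsilon))$ uniformly in $k$.

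*Keywords:* Leverage; Maximum bias; Pearson residual; Reweighting; Weighted likelihood

## 1. Introduction

Let $y=x^T\beta+\sigma e$, where $x$ is a centered normal vector of $p$ carriers and $e$ is an independent standard normal error. Agostinelli and Markatou (1998) estimate $\beta$ in two stages. They compute a high breakdown fit and compare the density of its residuals with the normal density. They then take one weighted least squares step, with small weights where the two densities disagree. They show that the estimator is fully efficient and give conditions under which it inherits the initial breakdown point.

The same step, repeated, is the usual way to solve weighted likelihood equations (Markatou et al., 1998; Agostinelli and Greco, 2019). This raises a question: does stopping after one step only save computation, or does it contribute to robustness? The breakdown point cannot tell, since every fixed number of steps inherits it. We therefore study the maximum bias, jointly in the number of steps $k$ and the contamination fraction $\varepsilon$.

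The closest work on this question is that of Rousseeuw and Croux (1994), who derived the bias curves of $k$-step M-estimators of location and scale. In regression, Gervini and Yohai (2002) proposed another fully efficient reweighting step and computed its bias numerically under point-mass contamination. Jurečková (2012) studied the breakdown and tail behavior of $k$-step estimators, and Johansen and Nielsen (2013) the sampling behavior of iterated outlier deletion. Maximum bias curves are known for many estimators that minimize a criterion (Martin et al., 1989; Berrendero et al., 2007), and their typical order is $\sqrt\varepsilon$ (Yohai and Zamar, 1997). We know of no earlier determination of the maximum bias of weighted likelihood regression, even for one step.

For small $\varepsilon$ we find the asymptotic bias of one step, including its constant. We then find the exact order of the bias of $k$ steps, in the ranges of $k$ given in the abstract. The answer depends on the dimension. With one carrier, an outlier can be used only once to push the estimate outward, and the squared bias grows like $\varepsilon\log k$. With several carriers, one outlier can switch the weight of another on and off through the density estimate. The same pair can then be used repeatedly, and the squared bias grows like $\varepsilon k$.

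Section 2 recalls the weights and Section 3 defines the estimators. Section 4 states the results and proves the upper bounds. Section 5 constructs the contaminations that attain their orders, and Section 6 concludes.

## 2. Background

By equivariance we take the true parameters to be $\beta=0$, $\sigma=1$, and the model law $P_0$ of $(x,y)$ to be standard normal on $\mathbb R^{p+1}$. A contaminated law is
$$P=P_g+N,\qquad P_g=(1-\|N\|)P_0,$$
where $N$ is any nonnegative measure of total mass $\|N\|\le\varepsilon$. Write $r_\beta=y-x^T\beta$ and $s(\beta)^2=E_0r_\beta^2=1+|\beta|^2$.

Let $\phi_a$ be the centered normal density of variance $a$. Fix a bandwidth $h>0$, measured in units of the current scale, and put $b=1+h^2$. The smoothed model density is $m=\phi_b$. At a parameter value $(\beta,\sigma)$ the Pearson residual (Lindsay, 1994) is
$$\delta(z)=\frac{f^*(z)}{m(z)}-1,\qquad f^*(z)=\int\phi_{h^2}(z-r_\beta/\sigma)\,dP.\tag{1}$$
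An observation with standardized residual $z=r_\beta/\sigma$ receives the weight $w=W(\delta(z))$. Agostinelli and Markatou use the Hellinger and chi-square weights
$$W(\delta)=\frac{[2(\delta+1)^{1/2}-1]_+}{\delta+1},\qquad W(\delta)=1-\frac{\delta^2}{(\delta+2)^2}.$$

The letters $c,C$ denote positive constants. They may depend on $p$, $h$, $W$ and the initial estimator, but not on $\varepsilon$, $k$ or $N$. We define $R>0$ by $m(R)=\varepsilon$, so that $R^2\sim2b\log(1/\varepsilon)$.

## 3. The estimator

Let $(\beta_0,\sigma_0)$ be an initial functional evaluated at $P$. Write $r_t=r_{\beta_t}$ and $s_t=s(\beta_t)$, and let $w_t$ be the weight at $(\beta_t,\sigma_t)$. Each step maximizes the weighted normal likelihood with the weights held fixed:
$$\beta_{t+1}=\arg\min_\beta\int w_tr_\beta^2\,dP,\qquad \sigma_{t+1}^2=\frac{\int w_tr_{t+1}^2\,dP}{\int w_t\,dP}.\tag{2}$$
For the normal score, the Newton step for $\beta$ at fixed scale is weighted least squares. Thus $\beta_1$ is the regression functional of Agostinelli and Markatou. The maximum bias after $k$ steps is
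$$B_k(\varepsilon)=\sup_{\|N\|\le\varepsilon}|\beta_k|.$$

Put $\Delta_t=\beta_{t+1}-\beta_t$ and $D_t=\int w_t(x^T\Delta_t)^2\,dP$. The least squares property gives
$$\int w_tr_{t+1}(r_t-r_{t+1})\,dP=0,\qquad \int w_t(r_t^2-r_{t+1}^2)\,dP=D_t.\tag{3}$$

We also consider the *monotone scheme*, in which $w_t$ in (2) is replaced, observation by observation, by $\min_{j\le t}w_j$. It has the same first step as (2).

## 4. Robustness properties

We use the following conditions, the last two for all small $\varepsilon$.

**A1.** $W$ is continuous, takes values in $[0,1]$ and is positive for $\delta>-3/4$. Moreover $1-W(\delta)\le C\delta^2$ and $W(\delta)\le C(\delta+1)^{-1/2}$.

**A2.** $|\beta_0|^2\le C\varepsilon$ and $|\sigma_0-1|\le C\varepsilon$.

**A3.** There are a constant $K\ge2$ and a continuous function $\sigma^\circ$ such that $(\beta_0,\sigma_0)=(0,\sigma^\circ(\|N\|))$ whenever $N\{|r_\beta|<K\}\le|\beta|^2/K$ for all $\beta$.

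Both weights of Section 2 satisfy A1. Condition A3 says that the start ignores outliers that are too costly to fit. It is needed only for lower bounds.

The start of Agostinelli and Markatou satisfies A2 and A3. It consists of the least trimmed squares coefficients and the normalized least median of squares scale (Rousseeuw, 1984). To check this, let $q_\beta$ be the quantile function of $|r_\beta|$ under $P$, and put $n_\beta=N\{|r_\beta|<K\}$. Let $H$ be the distribution function of $|e|$ and $q(u)=H^{-1}(u_+/(1-\|N\|))$. For $u\le1/2$ the function $q$ is Lipschitz and less than one, and
$$\min\{s(\beta),K\}\,q(u-n_\beta)\le q_\beta(u)\le s(\beta)q(u).$$
The two criteria are $\int_0^{1/2}q_\beta^2$ and $q_\beta(1/2)$. Comparison with $\beta=0$ shows that a minimizer of either satisfies $|\beta|^2\le Cn_\beta$, with $C$ independent of $K$. Together with the display, this gives A2, and also A3 when $K>C$.

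The first lemma controls large residuals.

**Lemma 1.** *Under A1, for any $(\beta,\sigma)$, any measure $\nu\le P$ and any $T\ge0$,*
$$\int_{|z|\ge T}w\,(1+z^2-T^2)\,d\nu\le C\{\|\nu\|m(T)\}^{1/2}.$$
*In particular,*
$$\int wz^2\,dN\le\varepsilon(R^2+C).\tag{4}$$

**Proof.** Split the domain into the cells $\pm z\in[T+j,T+j+1)$, $j\ge0$. On a cell of $\nu$-mass $a>0$ we have $f^*\ge ca$. Hence
$$w\le C\{m(T)/a\}^{1/2}e^{-(z^2-T^2)/(4b)}.$$
Since $z^2-T^2\ge j^2$, the cell contributes at most $C\{a\,m(T)\}^{1/2}e^{-j^2/(8b)}$. Sum over the cells. For (4), use $wz^2\le R^2+w(z^2-R^2)_+$. ∎

It follows that (2) is well defined and that no fixed number of steps causes breakdown. Indeed, let $\varepsilon<1/2$ and let $(\beta_t,\sigma_t)$ range over a compact subset of $\mathbb R^p\times(0,\infty)$, on which the constants in this paragraph may depend. The smoothed density of $z$ under $P_0$ meets $m$ at a bounded value of $z$. On an interval of fixed length around that value, $3/8\le\delta+1\le C$, so $w_t\ge c$. Thus $\int w_t\,dP\ge c$ and $\int w_tr_\beta^2\,dP\ge cs(\beta)^2$, whereas $\int w_tr_t^2\,dP\le C$ by Lemma 1. The criterion is a strictly convex quadratic on the affine subspace where it is finite. The next iterate is therefore unique and lies in a compact set independent of $N$.

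The next lemma treats the uncontaminated part. Let $\tau=|s(\beta)^2/\sigma^2-1|$ measure the error in the scale, and put $\theta=\varepsilon+\tau^2$. For a linear form $U$ in $(x,y)$ write $\|U\|^2=E_0U^2$.

**Lemma 2.** *Assume A1, and let $\varepsilon$ and $\tau$ be small. Then*
$$\delta+1=(1-\|N\|)g+d,\qquad |\log g(z)|\le C\tau(1+z^2),\qquad d(z)=\frac{\int\phi_{h^2}(z-r_\beta/\sigma)\,dN}{m(z)},\tag{5}$$
$$1-w\le C\{\tau^2(1+z^2)^2e^{C\tau z^2}+\varepsilon/m(z)\}.\tag{6}$$
*For all linear forms $U,V$ and all $\beta'$,*
$$\int w\,dP_g=1+O(\theta),\qquad\int wUV\,dP_g=E_0UV+O(\theta\|U\|\|V\|),\tag{7}$$
$$\int wxr_{\beta'}\,dP_g=-\beta'+O\{\theta(|\beta|+|\beta'|)\}.\tag{8}$$

**Proof.** Formula (5) holds with $g=\phi_{s(\beta)^2/\sigma^2+h^2}/m$. Then (6) follows from $1-w\le\min(1,C\delta^2)$ and $d\le C\varepsilon/m$.

The variance of $z$ under $P_0$ is close to one, and $b>1$. Hence (6) gives $E_0(1-w)(1+z^2)\le C\theta$. Since $E_0(U^2\mid z)\le C\|U\|^2(1+z^2)$, we obtain (7).

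For (8), write $r_{\beta'}=r_\beta-x^T(\beta'-\beta)$. Use $E_0(x\mid r_\beta)=-\beta r_\beta/s(\beta)^2$ in the first term and apply (7) to both. ∎

Write $\tau_t$ for the value of $\tau$ at the $t$th iterate.

**Lemma 3.** *Assume A1 and A2. Let $\lambda_0$ be a sufficiently small constant and let $\varepsilon$ be small. Suppose that $|\beta_j|\le\lambda\le\lambda_0$ for all $j\le t$. Then $|\beta_{t+1}|^2$, $D_t$ and $\tau_0,\dots,\tau_{t+1}$ are at most $C(\varepsilon R^2+\lambda^2)$, and*
$$|\Delta_t|^2\le2D_t,\qquad\tau_{t+1}\le C(\varepsilon R^2+\tau_t^2+D_t).\tag{9}$$
*The constants do not depend on $\lambda_0$.*

**Proof.** Suppose $\tau_t$ is small. By (4), $\int w_tr_t^2\,dP\le s_t^2+C\varepsilon R^2$. Hence (3) and (7) give
$$|\beta_{t+1}|^2+D_t\le|\beta_t|^2+C(\varepsilon R^2+\tau_t^2),\qquad|\Delta_t|^2\le2D_t.$$
Also
$$\int w_tr_{t+1}^2\,dN\le2\int w_tr_t^2\,dN+2D_t\le C\varepsilon R^2+2D_t.$$
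Substituting this and (7) into (2) proves (9). Consequently $\tau_{t+1}\le C(\varepsilon R^2+\lambda^2+\tau_t^2)$. Induction from $\tau_0\le C\varepsilon$ completes the proof. ∎

We begin with the first step.

**Theorem 4.1.** *Under A1–A3, for every $p\ge1$, as $\varepsilon\to0$,*
$$B_1(\varepsilon)^2\sim\frac{1+h^2}{2}\,\varepsilon\log\frac1\varepsilon.$$
*Moreover $B_k(\varepsilon)\ge\{1-o(1)\}B_1(\varepsilon)$ uniformly in $k\ge1$.*

**Proof.** Lemma 3 gives $|\beta_1|^2\le C\varepsilon R^2$. Since $r_1(r_0-r_1)\le r_0^2/4$, relations (3), (4) and (8) give
$$\beta_1^T(\beta_1-\beta_0)\le\{1/4+o(1)\}\varepsilon R^2.$$
By A2 the left side is $|\beta_1|^2+O(\varepsilon R)$. This proves the upper bound.

For the lower bound put mass $\varepsilon$ at $x=e_1/\sqrt\varepsilon$, $y=R-1$, where $e_j$ denotes the $j$th coordinate vector. By A3, $\beta_0=0$. Suppose the iterates up to time $t$ have norm at most $\sqrt\varepsilon R$, and that the atom's current residual lies in $[0,R-1]$. By Lemma 3 and (6), its weight is $w=1-o(1)$. By (8) the normal equations are
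$$\beta_{t+1}+o(\sqrt\varepsilon R)=w\,e_1\{\sqrt\varepsilon(R-1)-e_1^T\beta_{t+1}\}.$$
Thus $\beta_{t+1}=\sqrt\varepsilon R\{e_1/2+o(1)\}$, uniformly in $t$, and the induction continues. ∎

The main result describes the subsequent steps.

**Theorem 4.2.** *Under A1–A3 there are $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $k\ge1$.*

*(i) If $p=1$ and $\log k\le c/\varepsilon$, then*
$$c\,\varepsilon\log(k/\varepsilon)\le B_k(\varepsilon)^2\le C\varepsilon\log(k/\varepsilon).$$

*(ii) If $p\ge3$ and $k\le c/\varepsilon$, or if $p=2$ and $k\le c/\{\varepsilon\log(1/\varepsilon)\}$, then*
$$c\,\varepsilon\{k+\log(1/\varepsilon)\}\le B_k(\varepsilon)^2\le C\varepsilon\{k+\log(1/\varepsilon)\}.$$

**Proof of the upper bounds.** Let $k'$ be the first time $t\le k$ with $|\beta_t|>\lambda_0$, or $k$ if there is none. Lemma 3 applies for $t<k'$. We prove the bounds for $|\beta_{k'}|^2$. In the stated ranges they are smaller than $\lambda_0^2$, which forces $k'=k$.

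(i) Let $\lambda=\max_{t\le k'}|\beta_t|$. By symmetry suppose that it is attained on the positive side. Put $a_t=\max(0,\beta_0,\dots,\beta_t)$, and consider a step with $a_{t+1}>a_t$. Then $\beta_t\le a_t<a_{t+1}=\beta_{t+1}$.

Multiply the normal equation by $a_{t+1}-a_t$ and use (8). Since $\theta$ is small,
$$a_{t+1}^2-a_t^2\le\int w_t\,(r_{a_t}^2-r_{a_{t+1}}^2)_+\,dN+\tfrac12\lambda(a_{t+1}-a_t).$$
Where the integrand is positive, convexity of $\beta\mapsto r_\beta^2$ gives $r_t^2\ge r_{a_t}^2$.

Choose $T>0$ with $m(T)=\varepsilon/k^2$, and put $\psi(\beta)=\min(r_\beta^2,4T^2)$. Since $\sigma_t\le2$, the integrand is at most
$$\{\psi(a_t)-\psi(a_{t+1})\}_++4w_t(r_t^2/\sigma_t^2-T^2)_+.$$
For each observation, $\psi$ first decreases and then increases. The first terms therefore sum over $t$ to at most $4T^2$. By Lemma 1, each second term has $N$-integral at most $C\varepsilon/k$. Summing over these steps gives
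$$\lambda^2/2\le a_0^2+4\varepsilon T^2+C\varepsilon\le C\varepsilon\log(k/\varepsilon).$$

(ii) With a fixed decreasing weight function, reweighting decreases a loss (Huber, 1981, Section 7.8). We show that here a truncated quadratic loss increases by at most $O(\varepsilon)$ per step on average.

For $0\le w\le1$ and real $z,z'$,
$$w(z^2-z'^2)\le\min(z^2,R^2)-\min(z'^2,R^2)+w(z^2-R^2)_++(1-w)(R^2-z^2)_+.$$
Apply this with $w=w_t$, $z=r_t/\sigma_t$ and $z'=r_{t+1}/\sigma_t$. By Lemma 1, the third term on the right has $N$-integral at most $C\varepsilon$. For $|z|\le R$, (6) implies
$$1-w_t\le C\{\tau_t^2R^4+e^{-(R^2-z^2)/(2b)}\},$$
the inequality being trivial if $\tau_tR^2>1$. The fourth term thus has $N$-integral at most $C\varepsilon(1+\tau_t^2R^6)$.

Define
$$V_t=|\beta_t|^2+\int\min(r_t^2,R^2\sigma_t^2)\,dN.$$
Combine the preceding bounds with (3) and with (7), applied to $x^T\Delta_t$ and $r_t+r_{t+1}$. This gives
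$$V_{t+1}-V_t+D_t\le C\varepsilon(1+\tau_t^2R^6)+C(\varepsilon+\tau_t^2)|\Delta_t|+\varepsilon R^2|\sigma_{t+1}^2-\sigma_t^2|.$$
Now $|\sigma_{t+1}^2-\sigma_t^2|\le C(|\Delta_t|+\tau_t+\tau_{t+1})$, $|\Delta_t|^2\le2D_t$ and $\varepsilon R^6\le1$. The arithmetic–geometric mean inequality yields
$$V_{t+1}-V_t+D_t/2\le C(\varepsilon+\tau_t^2+\tau_{t+1}^2).$$

By Lemma 3, $\tau_{t+1}^2\le\tau_t^2/2+C(\varepsilon+\lambda_0^2D_t)$. Hence
$$\sum_{t\le k'}\tau_t^2\le C\Big(\varepsilon k+\lambda_0^2\sum_{t<k'}D_t\Big).$$
Sum the inequality for $V_t$. If $\lambda_0$ is small, the terms in $D_t$ on the right are absorbed by those on the left. Thus
$$|\beta_{k'}|^2\le V_0+C\varepsilon k\le C\varepsilon(R^2+k).$$
The lower bounds are proved in Section 5. ∎

For $p\ge3$ the growth continues beyond the range of Theorem 4.2. The following result is also proved in Section 5.

**Theorem 4.3.** *Assume A1–A3, let $p\ge3$ and let $\varepsilon>0$ be small. Then $1+B_k(\varepsilon)^2\ge e^{c\varepsilon k}$ for all $k$. For every $B$ there is a contamination of mass at most $\varepsilon$ under which the iterates are bounded and $\liminf_t|\beta_t|>B$. Any estimator defined as an accumulation point of the iterates therefore has asymptotic breakdown point zero.*

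The growth can be prevented by never restoring lost weight. The same rule is used in the filtering algorithms of high-dimensional robust statistics (Diakonikolas and Kane, 2023).

**Theorem 4.4.** *Under A1 and A2, for every $p$ and all small $\varepsilon$, the monotone scheme satisfies*
$$\sup_k\ \sup_{\|N\|\le\varepsilon}|\beta_k|^2\le C\varepsilon\log(1/\varepsilon).$$

**Proof.** Put $\tilde w_t=\min_{j\le t}w_j$, and suppose that $\tau_j^2\le\varepsilon$ for $j\le t$, as is true for $t=0$. Fix $b'\in(1,b)$. By the Cauchy–Schwarz inequality, $r_j^2/\sigma_j^2\le b'(|x|^2+y^2)$. Thus (6) gives, uniformly in $t$,
$$1-\tilde w_t\le C\varepsilon\exp\{b'(|x|^2+y^2)/(2b)\}.$$
It follows that $\int\tilde w_t\,dP\ge1-C\varepsilon$ and $\int\tilde w_tr_{t+1}^2\,dP\ge(1-C\varepsilon)s_{t+1}^2$.

Neither refitting nor lowering the weights can increase the weighted sum of squares. Therefore
$$\int\tilde w_tr_{t+1}^2\,dP\le\int w_0r_0^2\,dP\le1+C\varepsilon R^2.$$
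Hence $|\beta_{t+1}|^2$ and $\tau_{t+1}$ are at most $C\varepsilon R^2$, which closes the induction. ∎

## 5. Examples of unfavorable contamination

Both examples use the following device. An observation with very small mass and very high leverage can redirect one step while having almost no effect on the others. We can therefore prescribe the iterates, provided each step has positive inner product with the weighted score at its endpoint.

Let $N$ be finitely supported, with $\|N\|<\varepsilon$ and
$$N\{|r_\beta|<K\}\le|\beta|^2/(2K)\quad\text{for all }\beta.\tag{10}$$
Prescribe distinct points $\beta_0=0,\beta_1,\dots,\beta_k$. Starting from $\sigma_0=\sigma^\circ(\|N\|)$, let $w_t$ be the weight at $(\beta_t,\sigma_t)$ under $P$, and define
$$G_t=\int w_txr_{t+1}\,dP,\qquad E_t=G_t^T\Delta_t,\qquad\sigma_{t+1}^2=\frac{\int w_tr_tr_{t+1}\,dP}{\int w_t\,dP}.\tag{11}$$
Thus $E_t=\int w_tr_{t+1}(r_t-r_{t+1})\,dP$. In this section $E_0$ denotes this number at $t=0$, not an expectation.

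**Lemma 4.** *Assume A1 and A3, and let $\varepsilon$ be small. Suppose that for every $t<k$ we have $\sigma_{t+1}^2>0$ and $E_t>0$, and that an unstandardized residual $T_t$ would receive weight $\omega_t\ge1/2$. Here $T_t=0$ for $t\ge1$, and*
$$T_0^2\ge64pK^2J,\qquad J=1+|G_0|^2/E_0.$$
*Then, for all small $\mu>0$, one can add $kp$ atoms of mass $\mu$ to $N$ so that the iterates of (2) are exactly $\beta_0,\dots,\beta_k$. Their scales tend to those in (11) as $\mu\to0$.*

**Proof.** For $G^T\Delta_t>0$ put
$$\mathcal M_t(G)=\frac{GG^T}{G^T\Delta_t}+I-\frac{\Delta_t\Delta_t^T}{|\Delta_t|^2}.$$
This is the BFGS update of the identity (Nocedal and Wright, 2006). It is positive definite and maps $\Delta_t$ to $G$.

Let $M_t^\circ=\mathcal M_t(G_t)/\omega_t$. Choose an orthonormal basis $o_{t1},\dots,o_{tp}$ such that
$$o_{tj}^T(M_t^\circ)^{1/2}(\beta_t-\beta_i)\ne0\quad\text{for all }j\text{ and all }i\ne t,\ 0\le i\le k.$$
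Let $\mathcal B$ be a product of closed balls of symmetric matrices centered at the $M_t^\circ$. Take the balls so small that these relations persist, each $M_t$ is positive definite, and $\|M_0\|\le4J$.

For $M\in\mathcal B$ and each $t<k$, add a group of $p$ atoms of mass $\mu$ at
$$x=\mu^{-1/2}M_t^{1/2}o_{tj},\qquad y=x^T\beta_t+T_t.$$
Call the resulting contaminated law $P^\mu$.

We first identify the start. An atom of group $0$ has $|r_\beta|<K$ only if $|\beta|^2\ge\mu T_0^2/(16J)\ge2Kp\mu$. The other new atoms have $|r_\beta|\ge K$ on a neighborhood of zero independent of $\mu$, and the total added mass tends to zero. By (10) and A3, the start is $(0,\sigma^\circ(\|N\|+kp\mu))$ for small $\mu$.

Now run (11) from this start under $P^\mu$. The new atoms change $f^*$ by $O(\mu)$. At step $t$, the atoms of the other groups have residuals of exact order $\mu^{-1/2}$, and $f^*\ge c\mu$ there. Their weights therefore vanish faster than every power of $\mu$.

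The atoms of group $t$ have a common weight $\omega_t^\mu$. They contribute $O(\sqrt\mu)$ to the numerator of the scale and $-\omega_t^\mu M_t\Delta_t+O(\sqrt\mu)$ to the score. By induction on $t$ and dominated convergence, uniformly on $\mathcal B$, we have $\sigma_t^\mu\to\sigma_t$, $\omega_t^\mu\to\omega_t$ and
$$G_t^\mu:=\int w_t^\mu xr_{t+1}\,dP^\mu+\omega_t^\mu M_t\Delta_t\longrightarrow G_t.$$

For small $\mu$ the continuous map $M\mapsto(\mathcal M_t(G_t^\mu)/\omega_t^\mu)_{t<k}$ thus sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. There $\int w_t^\mu xr_{t+1}\,dP^\mu=0$ for every $t<k$. These are the normal equations of (2), and they also make the scale updates in (2) and (11) equal. ∎

**Example 1 (one carrier).** We place a long sequence of leverage points so that each pulls the fit forward as the fit approaches it. Once passed, such a point would pull the fit back. A few additional outliers with negative residuals weaken that pull by raising the density estimate on the negative side.

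By Theorem 4.1, it suffices to prove the lower bound in Theorem 4.2(i) when
$$A\log(1/\varepsilon)\le\Lambda^2:=\log k\le c_0/\varepsilon,$$
with $A$ large and $c_0$ small. Put $n=\varepsilon/(8k)$ and $a^2=\gamma n\Lambda^2$, where $\gamma\le1$ is a constant chosen below. For each integer $j$ with $K\le j\le2k$, place

- a leverage point of mass $n$ at $(x,y)=(2\sqrt j/a,\,2j)$;
- an auxiliary point of mass $\varepsilon^2/j^2$ at $(0,-j)$.

Prescribe $\beta_t=a\sqrt t$, so that $\beta_k^2=\gamma\varepsilon(\log k)/8$.

At $\beta=a\sqrt u$, the $j$th leverage point has residual $2\sqrt j(\sqrt j-\sqrt u)$. For $j\ge u$ this lies between $j-u$ and $2(j-u)$. For $j<u$ it is negative, with absolute value between $\min(j,u-j)/2$ and $u/2$. Therefore, for all $u,v\ge0$,
$$\#\{\text{leverage points with }|r_\beta|\le v\}\le5v+2.\tag{12}$$
If $\beta\le a/2$, no atom has $|r_\beta|<K$. Otherwise the atoms with $|r_\beta|<K$ have mass at most $(5K+2)n$, while $\beta^2\ge\gamma n\Lambda^2/4$. This proves (10) for small $\varepsilon$.

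Next we show that $\tau_t\le C\varepsilon$ in the recursion (11). Suppose this holds at time $t$, so that $1/2\le\sigma_t\le2$. A leverage point has $|r_{t+1}|\le|r_t|+1$ and $w_t\le\min[1,C\{m(z)/n\}^{1/2}]$. Since $\log(1/n)\le C\Lambda^2$, (12) gives
$$\sum_jw_t(1+r_t^2)\le C\Lambda^3.$$
The leverage points thus contribute $O(n\Lambda^3)=O(\varepsilon)$ to the numerator of the scale. So do the auxiliary points, by Lemma 1 with $T=0$. Finally $\beta_{t+1}\Delta_t\le a^2\le\varepsilon$. Hence (7) gives $\tau_{t+1}\le C(\varepsilon+\tau_t^2)$, and the induction closes.

On $0\le z\le\Lambda$, (5) and (12) now give
$$|\log g|\le Cc_0,\qquad d\le C\varepsilon^2+Cn\Lambda/m(\Lambda)=o(1).$$
For the auxiliary points we used $\phi_{h^2}(z-z')\le Cm(z)$ when $z'\le0\le z$. For the leverage points we used $m(\Lambda)\ge ck^{-1/2}$. Thus $w_t\ge1/2$ on this interval if $c_0$ is small.

The auxiliary points contribute nothing to $E_t$. The other contributions are bounded as follows.

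- A leverage point with $j\ge t+1$ has $r_{t+1}\ge j-t-1$ and $r_t-r_{t+1}\ge1$. Its weight is at least $1/2$ if $j\le t+\Lambda/4$. These points together contribute at least $c_1n\Lambda^2$, with $0<c_1\le1$ absolute.
- A leverage point with $j\le t$ has $-k\le r_t\le0$ and $0\le r_t-r_{t+1}\le1$. Its residual is within $K+1$ of that of an auxiliary point of mass at least $c\varepsilon^2/(1+r_t^2)$. Hence $w_t\le\min\{1,C\varepsilon^{-1}(1+|r_t|)m(z)^{1/2}\}$. By (12), these points contribute at least $-Cn\log(1/\varepsilon)$.
- By (8), $P_g$ contributes at least $-2\beta_{t+1}\Delta_t\ge-2\gamma n\Lambda^2$.

Taking $\gamma=c_1/4$ and $A$ large gives $E_t>0$. Moreover $G_0^2/E_0=E_0/a^2\le C\Lambda$, so $T_0=\Lambda/2$ is admissible. Lemma 4 now gives $B_k^2\ge c\,\varepsilon\log k$, which completes the proof of Theorem 4.2(i). ∎

**Example 2 (several carriers).** Here $N$ has only two atoms. The residual of the first moves alternately inward and outward. Before each outward move, the residual of the second comes close to it and lowers its weight. The outward move then costs less than the inward move gains.

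Let $\alpha>0$ be a small constant. Define $\rho\sim R$ by $m(\rho)=\sqrt\alpha\,\varepsilon$, and put $L=\rho^{7/8}/\sqrt\varepsilon$. The atoms are as follows.

| Atom | Mass | $y$ | $x$ if $p\ge3$ | $x$ if $p=2$ |
|---|---|---|---|---|
| 1 | $\alpha\varepsilon$ | $\rho+1/\rho$ | $Le_3$ | $L\rho^{-3/2}e_2$ |
| 2 | $\varepsilon/2$ | $\rho+1+\sqrt\rho$ | $Le_2$ | $Le_2$ |

If either atom has $|r_\beta|<K$, then $|\beta|^2\ge\rho^2/(4L^2)=\varepsilon\rho^{1/4}/4$. Hence (10) holds.

Put $a_0=1$ and
$$a_{t+1}^2=\begin{cases}(1+\alpha\varepsilon/2)a_t^2,&t\text{ even},\\(1-\alpha\varepsilon/8)a_t^2,&t\text{ odd},\end{cases}\qquad v_t=(a_t^2-1)^{1/2}.$$
If $p\ge3$, let $\ell_t=a_t$. If $p=2$, let $\ell_t=1$ and assume $k\le1/(\varepsilon\rho^2)$, so that $a_t^2\le1+\rho^{-2}$.

Prescribe $\beta_t=v_te_1+u_t$. Here $u_t$ lies in the span of the carriers of the two atoms and makes their residuals equal to
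$$\ell_t\,(\rho+1/\rho,\ \rho+1+\sqrt\rho)\quad(t\text{ even}),\qquad\ell_t\,(\rho,\ \rho+1)\quad(t\text{ odd}).$$
For $p=2$ this means $u_t=0$ and $u_t=\sqrt\rho\,e_2/L$, respectively. The points $\beta_t$ are distinct, because the residuals determine the parity of $t$ and $v_t$ increases within each parity.

All estimates below are uniform in $t$ and $k$ as $\varepsilon\to0$. We have $|u_t|\le C\rho a_t/L$ and $|u_{t+1}-u_t|\le C\sqrt\rho\,a_t/L$. Consequently
$$s_t^2=a_t^2\{1+O(\varepsilon\rho^{1/4})\},\qquad|\Delta_t|\le C\sqrt\varepsilon\,a_t,\qquad\beta_{t+1}^T\Delta_t=v_{t+1}(v_{t+1}-v_t)+o(\varepsilon a_t^2).\tag{13}$$
By (7), the recursion (11) satisfies $\tau_{t+1}\le C(\varepsilon\rho^2+\tau_t^2)$. Thus $\tau_t\le C\varepsilon\rho^2$ and $|\ell_t/\sigma_t-1|\le\rho^{-2}$.

At the first atom we therefore have $z=\rho+O(1/\rho)$ and $g=1+o(1)$. Also $m(z)$ lies between two constant multiples of $\sqrt\alpha\,\varepsilon$, with constants independent of $\alpha$. By (5),
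$$d\le C\sqrt\alpha+o(1)\quad(t\text{ even}),\qquad d\ge c/\sqrt\alpha\quad(t\text{ odd}).$$
Fix $\alpha$ so small that the weight $w$ of the first atom is at least $3/4$ for even $t$ and at most $1/50$ for odd $t$. The second atom always has $z\ge\rho+1/2$, so its weight is at most $Ce^{-c\rho}$.

By (8) and (13),
$$\frac{E_t}{\alpha\varepsilon a_t^2}=(-1)^tw-\frac{v_{t+1}(v_{t+1}-v_t)}{\alpha\varepsilon a_t^2}+o(1).$$
For even $t$ this is at least $3/4-1/2-o(1)$. For odd $t$ we have $v_t^2\ge\alpha\varepsilon a_t^2/3$, and hence $v_{t+1}\ge v_t/2$. It follows that $v_{t+1}(v_t-v_{t+1})\ge(v_t^2-v_{t+1}^2)/3$, and the expression is at least $1/24-1/50-o(1)$. Thus $E_t\ge c\,\varepsilon a_t^2$ at every step.

By (6), a zero residual always has weight $1-o(1)$. Take $T_0=-\varepsilon^{-1/4}$. Since $\tau_0=O(\varepsilon)$ and both atoms have positive residuals, (5) gives $g=1+O(\sqrt\varepsilon)$ and $d=O(\varepsilon)$ at this residual. Its weight is therefore also $1-o(1)$. Finally $|G_0|\le C\sqrt\varepsilon\rho^2$, so $J\le C\rho^4=o(T_0^2)$.

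Lemma 4 now gives
$$1+B_k^2\ge a_k^2\ge e^{c\varepsilon k}.$$
Together with Theorem 4.1, this proves the lower bound in Theorem 4.2(ii). It also proves the first assertion of Theorem 4.3.

For the second assertion, let $p\ge3$ and choose $k$ with $|\beta_k|>B+1$. In Lemma 4 add $p$ further atoms of mass $\mu$ at $x=\mu^{-2}o_j$, $y=x^T\beta_k$. Here the $o_j$ are orthonormal, and none is orthogonal to any $\beta_k-\beta_t$ with $t<k$. These atoms have residuals of exact order $\mu^{-2}$ near $\beta_0,\dots,\beta_{k-1}$, so the proof of the lemma is unchanged.

We claim that, for small $\mu$ and all $t\ge k$,
$$|\beta_t-\beta_k|\le\mu^{5/2},\qquad\tau_t\le C\varepsilon\rho^2.$$
This holds at $t=k$. If it holds at $t$, the last $p$ atoms have weight at least $1/2$, by (6). The other added atoms have weights smaller than every power of $\mu$. The weighted design matrix is then at least $\mu^{-3}I/2$, while the weighted score at $\beta_k$ stays bounded as $\mu\to0$. Hence $\beta_{t+1}-\beta_k=O(\mu^3)$.

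The added atoms contribute $o(1)$ to the scale update as $\mu\to0$. Thus (7) gives $\tau_{t+1}\le C(\varepsilon\rho^2+\tau_t^2)$. This proves the claim and Theorem 4.3. ∎

## 6. Conclusions

At the normal model and for small $\varepsilon$, early stopping is part of the robustness of weighted likelihood regression. The first step has maximum bias asymptotic to $\{(1+h^2)\varepsilon\log(1/\varepsilon)/2\}^{1/2}$, and $O(\log(1/\varepsilon))$ steps cost only a further constant factor. A bias that does not vanish with $\varepsilon$ appears after order $1/\varepsilon$ steps with three or more carriers, but needs exponentially many steps in $1/\varepsilon$ with one carrier. Taking the running minimum of the weights keeps the order of the one-step bias for every number of steps.

These are worst-case results for the asymptotic functional, and the contaminations that attain them depend on $k$ and are finely tuned. We have not treated an intercept or non-normal carriers. We have also not determined the behavior as $k\to\infty$ for $p\le2$, or whether the logarithmic restriction on the range for $p=2$ is necessary.

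## References

Agostinelli, C., Greco, L., 2019. Weighted likelihood estimation of multivariate location and scatter. TEST 28, 756–784.

Agostinelli, C., Markatou, M., 1998. A one-step robust estimator for regression based on the weighted likelihood reweighting scheme. Statist. Probab. Lett. 37, 341–350.

Berrendero, J.R., Mendes, B.V.M., Tyler, D.E., 2007. On the maximum bias functions of MM-estimates and constrained M-estimates of regression. Ann. Statist. 35, 13–40.

Diakonikolas, I., Kane, D.M., 2023. Algorithmic High-Dimensional Robust Statistics. Cambridge University Press, Cambridge.

Gervini, D., Yohai, V.J., 2002. A class of robust and fully efficient regression estimators. Ann. Statist. 30, 583–616.

Huber, P.J., 1981. Robust Statistics. Wiley, New York.

Johansen, S., Nielsen, B., 2013. Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. Econometrics 1, 53–70.

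Jurečková, J., 2012. Tail-behavior of estimators and of their one-step versions. J. Soc. Française Statist. 153 (1).

Lindsay, B.G., 1994. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. Ann. Statist. 22, 1081–1114.

Markatou, M., Basu, A., Lindsay, B.G., 1998. Weighted likelihood equations with bootstrap root search. J. Amer. Statist. Assoc. 93, 740–750.

Martin, R.D., Yohai, V.J., Zamar, R.H., 1989. Min-max bias robust regression. Ann. Statist. 17, 1608–1630.

Nocedal, J., Wright, S.J., 2006. Numerical Optimization, 2nd ed. Springer, New York.

Rousseeuw, P.J., 1984. Least median of squares regression. J. Amer. Statist. Assoc. 79, 871–880.

Rousseeuw, P.J., Croux, C., 1994. The bias of k-step M-estimators. Statist. Probab. Lett. 20, 411–420.

Yohai, V.J., Zamar, R.H., 1997. Optimal locally robust M-estimates of regression. J. Statist. Plann. Inference 64, 309–323.
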